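\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}[1]{\overline{#1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A Short Proof of Polynomial Stability for the Timoshenko Beam with One Kelvin--Voigt Damping Near an Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.}
We study a clamped Timoshenko beam with Kelvin--Voigt damping in the shear stress or in the bending moment. R.~Liu and Q.~Zhang proved that, for one weakly degenerate local damping, solutions with data in the domain of the generator decay at the rate $t^{-1/2}$. We give a short and direct proof of their theorem. Written in terms of velocities and stresses, the resolvent equation is a first order system, which we estimate by one interpolation inequality and Gronwall's lemma. Plancherel's theorem then gives the decay. The proof needs only that the damping coefficient be bounded, nonnegative, and bounded away from zero near one end of the beam, so it also covers strong degeneracy at the interface.
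\end{minipage}
\end{center}

\section{Introduction}

This paper is concerned with the damped Timoshenko system
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\rho_1 w_{tt}=T',\qquad \rho_2\phi_{tt}=R'-T &\text{in } (-1,1)\times\mathbb{R}^+,\\[4pt]
T=\kappa_1(w'+\phi)+D_1(w'+\phi)_t,\qquad R=\kappa_2\phi'+D_2\phi_t' &\text{in } (-1,1)\times\mathbb{R}^+,\\[4pt]
w(\pm1,t)=\phi(\pm1,t)=0 &\text{in } \mathbb{R}^+,\\[4pt]
(w,\phi,w_t,\phi_t)|_{t=0}=(w_0,\phi_0,w_1,\phi_1) &\text{in } (-1,1).
\end{array}\right.
\end{equation}
Here $w$ is the displacement, $\phi$ the rotation angle, $T$ the shear stress and $R$ the bending moment. A prime denotes $\partial_x$, and $\rho_1,\rho_2,\kappa_1,\kappa_2$ are positive constants. On the damping coefficients we assume that
\begin{equation}\label{H1}
D_1,D_2\in L^\infty(-1,1),\qquad D_1,D_2\ge0, \tag{H1}
\end{equation}
and that, for some $c>0$ and some interval $J=(b,1)$ with $-1\le b<1$,
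\begin{equation}\label{H2}
D_1\ge c\ \text{ a.e. on } J\qquad\text{or}\qquad D_2\ge c\ \text{ a.e. on } J. \tag{H2}
\end{equation}
The other coefficient may vanish identically. Along classical solutions, the energy
\[
E(t)=\frac12\int_{-1}^1\big(\kappa_1|w'+\phi|^2+\kappa_2|\phi'|^2+\rho_1|w_t|^2+\rho_2|\phi_t|^2\big)\,dx
\]
decreases according to
\[
\frac{d}{dt}E(t)=-\int_{-1}^1\big(D_1|w_t'+\phi_t|^2+D_2|\phi_t'|^2\big)\,dx.
\]

When both dampings are present and local, the known decay rates depend on how the coefficients behave at the edge of the damped region. Zhao, Liu and Zhang \cite{Zhao} obtained exponential decay for a class of $C^{1,1}$ coefficients. Exponential and polynomial rates for less regular coefficients were found in \cite{Tian,ZLiu,RLiu}.

For a single damping, the rate $t^{-1/2}$ was obtained by Malacarne and Mu\~noz Rivera \cite{Malacarne} in the global case. Ghader and Wehbe \cite{Wehbe} obtained it for a local damping of the bending moment whose coefficient is continuous and bounded away from zero on a subinterval, which may be interior. R.~Liu and Q.~Zhang \cite[Theorem 2.1]{LZ} proved the same rate for either kind of damping in the following setting. One coefficient is zero. The other is zero on $[-1,0]$ and is given on $(0,1]$ by a function $a\in C([0,1])\cap C^1((0,1])$ with
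\begin{equation}\label{weak}
a(0)=0,\qquad a>0\ \text{ on } (0,1],\qquad \alpha:=\sup_{0<x\le1}\frac{x|a'(x)|}{a(x)}<1.
\end{equation}
Their proof is by contradiction and runs through six lemmas of multiplier estimates, with five cut-off functions and a Hardy-type inequality. It also relies on the absence of imaginary spectrum and on the Borichev--Tomilov theorem \cite{BT}.

We prove the rate $t^{-1/2}$ under \eqref{H1}--\eqref{H2}. The coefficients of \cite{LZ} satisfy these assumptions with $J=(\frac12,1)$, so the theorem of Liu and Zhang is recovered in full. As in \cite{LZ}, we estimate the solution in the damped region and carry the estimate to the whole beam. The simplification comes from taking the velocities and the full stresses $T,R$ as unknowns, and moving the viscous terms to the right-hand side. The resolvent equation becomes a first order system with constant coefficients, the same for both dampings. The local multiplier computations then reduce to one interpolation inequality, and the passage to the whole beam is Gronwall's lemma. The resulting estimate holds at all real frequencies and gives the decay through Plancherel's theorem. Neither \cite{BT} nor a study of the spectrum is needed.

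The individual tools are known. The Gronwall step is a stationary form of the classical sidewise energy estimate; see Jacob and Zwart \cite[Lemma 5.2]{JZ} for port-Hamiltonian systems. Kelvin--Voigt damping is treated as a perturbation of the undamped equation by Burq \cite{Burq}, and inequalities of Hautus type are used to obtain decay rates in \cite{CPSST}. The combination of a time cut-off with Plancherel's theorem is taken from Burq and Zworski \cite{BZ} and Miller \cite{Miller}; see also \cite[Theorem 4.7]{BCT}. Bounding $\int_0^\infty E\,dt$ by higher order initial energies is a standard device in indirect stabilization \cite{ACK}.

Section 2 contains three preliminary lemmas and the statement of the theorem, which is proved in Section 3. Section 4 gives concluding remarks. We write $\|\cdot\|$ and $\|\cdot\|_J$ for the $L^2$ norms, of scalar or vector functions, on $(-1,1)$ and on $J$. The letter $C$ stands for positive constants that depend only on $\rho_i,\kappa_i,D_i,b$ and $c$.

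\section{Main Results and Preliminaries}

We work in the complex Hilbert space $\cH=H_0^1(-1,1)^2\times L^2(-1,1)^2$, normed by
\[
\|U\|_{\cH}^2=\kappa_1\|w'+\phi\|^2+\kappa_2\|\phi'\|^2+\rho_1\|v\|^2+\rho_2\|\psi\|^2,\qquad U=(w,\phi,v,\psi).
\]
With $T=\kappa_1(w'+\phi)+D_1(v'+\psi)$ and $R=\kappa_2\phi'+D_2\psi'$, let
\begin{gather*}
D(\cA)=\big\{U\in\cH:\ v,\psi\in H_0^1(-1,1),\ \ T,R\in H^1(-1,1)\big\},\\
\cA U=\big(v,\ \psi,\ \rho_1^{-1}T',\ \rho_2^{-1}(R'-T)\big),\qquad
\cB U=\big(D_1^{1/2}(v'+\psi),\ D_2^{1/2}\psi'\big).
\end{gather*}
The space $D(\cA)$ carries the graph norm. System \eqref{system} reads $U_t=\cA U$, $U(0)=U_0$. Its well-posedness is standard, and we include the proof for completeness.

\begin{lemma}\label{le-well}
Under \eqref{H1}, the operator $\cA$ has a bounded inverse and generates a $C_0$-semigroup of contractions on $\cH$. Moreover, $\cB:D(\cA)\to L^2(-1,1)^2$ is bounded, and
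\begin{equation}\label{diss}
\int_0^\infty\|\cB e^{t\cA}U_0\|^2\,dt\le\frac12\|U_0\|_{\cH}^2,\qquad U_0\in D(\cA).
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{equation}\label{re}
\Re\langle\cA U,U\rangle_{\cH}=-\|\cB U\|^2,\qquad U\in D(\cA).
\end{equation}
Thus $\cA$ is dissipative and $\cB$ is bounded on $D(\cA)$. Given $F=(f_1,f_2,f_3,f_4)\in\cH$, an element $U\in\cH$ lies in $D(\cA)$ and solves $\cA U=F$ if and only if $v=f_1$, $\psi=f_2$ and
\begin{multline*}
\int_{-1}^1\big[\kappa_1(w'+\phi)\ol{(p'+q)}+\kappa_2\phi'\ol{q'}\big]dx\\
=-\int_{-1}^1\big[\rho_1f_3\ol p+\rho_2f_4\ol q+D_1(f_1'+f_2)\ol{(p'+q)}+D_2f_2'\ol{q'}\big]dx
\end{multline*}
for all $p,q\in H_0^1(-1,1)$. By the Riesz representation theorem there is exactly one solution, and $\|U\|_\cH\le C\|F\|_\cH$. Hence $\cA^{-1}$ is bounded and $\lambda-\cA$ is onto for small $\lambda>0$. On a Hilbert space, a dissipative operator with the latter property generates a contraction semigroup (the Lumer--Phillips theorem, \cite[Section 1.4]{Pazy}). Integrating \eqref{re} along $e^{t\cA}U_0$ gives \eqref{diss}.
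\end{proof}

The next lemma reduces the decay estimate to a stationary inequality.

\begin{lemma}\label{le-freq}
Assume \eqref{H1} and
\begin{equation}\label{key}
\|U\|_\cH\le C\big(\|(\ii\omega-\cA)U\|_\cH+|\omega|\,\|\cB U\|\big)\qquad\text{for all }\omega\in\mathbb{R},\ U\in D(\cA).
\end{equation}
Then $\int_0^\infty\|e^{t\cA}U_0\|_\cH^2\,dt\le C\|U_0\|_{D(\cA)}^2$ for all $U_0\in D(\cA)$.
\end{lemma}

\begin{proof}
By density and Fatou's lemma we may take $U_0\in D(\cA^2)$, so that $U(t)=e^{t\cA}U_0$ is $C^1$ with values in $D(\cA)$. For $\tau>1$, let $\theta$ be the continuous function that equals $1$ on $[1,\tau]$, vanishes outside $(0,\tau+1)$, and is affine on $[0,1]$ and on $[\tau,\tau+1]$. The function $V=\theta U$, extended by zero to $t<0$, satisfies
\[
V_t-\cA V=\theta_tU,\qquad \cB V_t=\theta_t\,\cB e^{t\cA}U_0+\theta\,\cB e^{t\cA}\cA U_0 .
\]
The Fourier transforms in $t$ of these two functions are $(\ii\omega-\cA)\widehat V(\omega)$ and $\ii\omega\cB\widehat V(\omega)$. Apply \eqref{key} to $\widehat V(\omega)\in D(\cA)$, square, and integrate in $\omega$. Plancherel's theorem, followed by contractivity and \eqref{diss}, gives
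\[
\int_1^\tau\|U\|_\cH^2\,dt\le C\int_0^\infty\big(\|\theta_tU\|_\cH^2+\|\cB V_t\|^2\big)dt\le C\big(\|U_0\|_\cH^2+\|\cA U_0\|_\cH^2\big).
\]
Now let $\tau\to\infty$ and add $\int_0^1\|U\|_\cH^2\,dt\le\|U_0\|_\cH^2$.
\end{proof}

In the damped region we shall use a weighted inequality of Landau--Kolmogorov type. From now on, $\chi(x)=(x-b)(1-x)$ for $x\in J$.

\begin{lemma}\label{le-int}
For all $u,y\in H^1(J)$,
\[
\|\chi y\|_J^2\le C\big(\|u'-y\|_J^2+\|\chi u\|_J\,\|y\|_{H^1(J)}\big).
\]
\end{lemma}

\begin{proof}
Multiply $|y|^2\le|u'-y|^2+2\Re(u'\ol y)$ by $\chi^2$ and integrate over $J$. Since $\chi$ vanishes at both ends of $J$,
\[
\Big|\int_J\chi^2u'\ol y\,dx\Big|=\Big|\int_J\chi u\,\big(2\chi'\ol y+\chi\ol{y'}\big)\,dx\Big|\le C\|\chi u\|_J\,\|y\|_{H^1(J)}.\qedhere
\]
\end{proof}

We can now state the theorem.

\begin{theorem}\label{th-main}
Assume \eqref{H1}--\eqref{H2}. Then, for all $U_0\in D(\cA)$ and $t>0$,
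\begin{equation}\label{decay}
\int_0^\infty\|e^{s\cA}U_0\|_\cH^2\,ds\le C\|U_0\|_{D(\cA)}^2
\qquad\text{and}\qquad
\|e^{t\cA}U_0\|_\cH\le\frac{C}{\sqrt t}\,\|U_0\|_{D(\cA)}.
\end{equation}
In particular, \eqref{decay} holds when one of $D_1,D_2$ is zero and the other is zero on $[-1,0]$ and equal on $(0,1]$ to a function $a$ as in \eqref{weak}.
\end{theorem}

\section{Polynomial Stability Analysis}

By Lemma \ref{le-freq}, our task is to prove \eqref{key}. Let $\omega\in\mathbb{R}$ and $U=(w,\phi,v,\psi)\in D(\cA)$ with $\|U\|_\cH=1$, and put
\[
F=(f_1,f_2,f_3,f_4)=(\ii\omega-\cA)U,\qquad \eps=\|F\|_\cH+|\omega|\,\|\cB U\|.
\]
We need a positive lower bound for $\eps$ that is independent of $\omega$ and $U$. Let $\delta=(2\|\cA^{-1}\|_{\mathcal L(\cH)})^{-1}$. Then $2\delta\le\|\cA U\|_\cH\le|\omega|+\eps$, so $\eps\ge\delta$ when $|\omega|\le\delta$. It therefore suffices to consider
\begin{equation}\label{range}
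|\omega|\ge\delta,\qquad\eps\le1,
\end{equation}
which we assume until the end of Lemma \ref{le-bend}. In particular, $|\omega|^{-1}\le C$ and $\|\cB U\|\le C\eps$.

The components of $(\ii\omega-\cA)U=F$ are
\[
\ii\omega w=v+f_1,\qquad \ii\omega\phi=\psi+f_2,\qquad \ii\omega\rho_1v-T'=\rho_1f_3,\qquad \ii\omega\rho_2\psi-R'+T=\rho_2f_4 .
\]
Multiply the definitions of $T$ and $R$ by $\ii\omega$, and eliminate $w$ and $\phi$ by the first two equations. We find that $Y=(v,\psi,T,R)\in H^1(-1,1)^4$ solves
\begin{subequations}\label{ode}
\begin{align}
v'&=\ii\omega\kappa_1^{-1}T-\psi+g_1, & g_1&=-f_1'-f_2-\ii\omega\kappa_1^{-1}D_1(v'+\psi),\label{ode1}\\
\psi'&=\ii\omega\kappa_2^{-1}R+g_2, & g_2&=-f_2'-\ii\omega\kappa_2^{-1}D_2\psi',\label{ode2}\\
T'&=\ii\omega\rho_1v+g_3, & g_3&=-\rho_1f_3,\label{ode3}\\
R'&=\ii\omega\rho_2\psi+T+g_4, & g_4&=-\rho_2f_4.\label{ode4}
\end{align}
\end{subequations}
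Write $G=(g_1,g_2,g_3,g_4)$. Since $D_1$ and $D_2$ are bounded, $\|G\|\le C\eps$. For the same reason, $T$ and $R$ differ from $\kappa_1(w'+\phi)$ and $\kappa_2\phi'$ by at most $C\|\cB U\|\le C\eps$ in $L^2$. Together with $\|U\|_\cH=1$, this gives the first two of the bounds
\begin{equation}\label{size}
1\le C(\|Y\|+\eps),\qquad \|Y\|\le C,\qquad \|Y\|_{H^1(-1,1)}\le C|\omega|.
\end{equation}
The third follows from the second and \eqref{ode}.

We first show that it is enough to estimate $Y$ on $J$.

\begin{lemma}\label{le-prop}
We have $\|Y\|\le C\big(\|\chi Y\|_J+\eps\big)$.
\end{lemma}

\begin{proof}
The function $Q=\rho_1|v|^2+\rho_2|\psi|^2+\kappa_1^{-1}|T|^2+\kappa_2^{-1}|R|^2$ is absolutely continuous and comparable to $|Y|^2$. When $Q'$ is computed from \eqref{ode}, the terms with an explicit factor $\omega$ add up to
\[
2\Re\Big[\ii\omega\frac{\rho_1}{\kappa_1}\big(T\ol v+v\ol T\big)+\ii\omega\frac{\rho_2}{\kappa_2}\big(R\ol\psi+\psi\ol R\big)\Big]=0 .
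\]
Hence $|Q'|\le C(Q+|G|^2)$ a.e., and Gronwall's lemma gives
\[
Q(x)\le C\big(Q(s)+\eps^2\big)\qquad\text{for all }x,s\in[-1,1].
\]
Multiply by $\chi(s)^2$ and integrate over $s\in J$ and $x\in(-1,1)$.
\end{proof}

\subsection{The case $D_1\ge c$ on $J$}

Here the dissipation controls $T$, and the estimate passes from $T$ to $v$, then to $\psi$, then to $R$.

\begin{lemma}\label{le-shear}
If $D_1\ge c$ a.e. on $J$, then $\|\chi Y\|_J\le C\eps^{1/8}$.
\end{lemma}

\begin{proof}
We have $\|v'+\psi\|_J\le C\|\cB U\|\le C\eps$. By \eqref{ode1} and \eqref{size}, respectively,
\begin{equation}\label{start}
|\omega|\,\|T\|_J\le C\eps,\qquad\|v\|_{H^1(J)}\le C.
\end{equation}
Apply Lemma \ref{le-int} to the three pairs $(u,y)$ below. The differences $u'-y$ are $g_3$, $v'+\psi$ and $g_2/\omega$, each of norm at most $C\eps$ on $J$. For each pair $\|y\|_{H^1(J)}\le C|\omega|$, by \eqref{start} for the first and by \eqref{size} for the other two. We obtain in turn
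\begin{align*}
(u,y)&=(T,\ \ii\omega\rho_1v): & \omega^2\|\chi v\|_J^2&\le C\big(\eps^2+|\omega|\,\|\chi T\|_J\big)\le C\eps,\\
(u,y)&=(v,\ -\psi): & \|\chi\psi\|_J^2&\le C\big(\eps^2+|\omega|\,\|\chi v\|_J\big)\le C\eps^{1/2},\\
(u,y)&=(\psi/\omega,\ \ii R/\kappa_2): & \|\chi R\|_J^2&\le C\big(\eps^2+\|\chi\psi\|_J\big)\le C\eps^{1/4}.
\end{align*}
In view of \eqref{range}, these bounds and \eqref{start} prove the lemma.
\end{proof}

\subsection{The case $D_2\ge c$ on $J$}

Now the dissipation controls $\psi$ and $R$, and the estimate passes from $R$ to $T$, then to $v$.

\begin{lemma}\label{le-bend}
If $D_2\ge c$ a.e. on $J$, then $\|\chi Y\|_J\le C\eps^{1/4}$.
\end{lemma}

\begin{proof}
We have $|\omega|\,\|\psi'\|_J\le C|\omega|\,\|\cB U\|\le C\eps$. Using successively $\psi(1)=0$, \eqref{ode2} and \eqref{ode4}, we get
\begin{equation}\label{start2}
|\omega|\,\|\psi\|_J\le C\eps,\qquad|\omega|\,\|R\|_J\le C\eps,\qquad\|R'-T\|_J\le C\eps.
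\end{equation}
Apply Lemma \ref{le-int} to the two pairs below. The differences $u'-y$ are $R'-T$ and $g_3/\omega$, and $\|y\|_{H^1(J)}\le C|\omega|$ by \eqref{size}. Thus
\begin{align*}
(u,y)&=(R,\ T): & \|\chi T\|_J^2&\le C\big(\eps^2+|\omega|\,\|\chi R\|_J\big)\le C\eps,\\
(u,y)&=(T/\omega,\ \ii\rho_1v): & \|\chi v\|_J^2&\le C\big(\eps^2+\|\chi T\|_J\big)\le C\eps^{1/2}.
\end{align*}
In view of \eqref{range}, these bounds and \eqref{start2} prove the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-main}]
By \eqref{H2}, Lemma \ref{le-shear} or Lemma \ref{le-bend} applies. In the range \eqref{range}, it follows from \eqref{size} and Lemma \ref{le-prop} that
\[
1\le C\big(\|\chi Y\|_J+\eps\big)\le C\eps^{1/8}.
\]
Outside this range, $\eps\ge\min\{\delta,1\}$. This proves \eqref{key}, and Lemma \ref{le-freq} gives the first inequality in \eqref{decay}. The second follows because $s\mapsto\|e^{s\cA}U_0\|_\cH$ is nonincreasing:
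\[
t\,\|e^{t\cA}U_0\|_\cH^2\le\int_0^t\|e^{s\cA}U_0\|_\cH^2\,ds\le C\|U_0\|_{D(\cA)}^2 .
\]
Finally, a function $a$ as in \eqref{weak} is bounded and has a positive minimum on $[\frac12,1]$. The coefficients in the last assertion therefore satisfy \eqref{H1}--\eqref{H2} with $b=\frac12$.
\end{proof}

\begin{remark}
The spectral statements of \cite{LZ} also follow from \eqref{key}. By \eqref{re}, $\|\cB U\|^2\le\|(\ii\omega-\cA)U\|_\cH\|U\|_\cH$, so \eqref{key} and Young's inequality give
\[
\|U\|_\cH\le C(1+\omega^2)\|(\ii\omega-\cA)U\|_\cH,\qquad\omega\in\mathbb{R},\ U\in D(\cA).
\]
The spectrum of $\cA$ lies in the closed left half-plane. An imaginary spectral point would be on its boundary, hence an approximate eigenvalue, which this bound excludes. So $\ii\mathbb{R}\subset\rho(\cA)$ and $\|(\ii\omega-\cA)^{-1}\|_{\mathcal L(\cH)}\le C(1+\omega^2)$.
\end{remark}

\section{Conclusion}

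One Kelvin--Voigt damping gives system \eqref{system} the decay rate $t^{-1/2}$ for data in $D(\cA)$, provided its coefficient is bounded, nonnegative and bounded away from zero near $x=1$. The reflection $(w,\phi)(x)\mapsto(w(-x),-\phi(-x))$ gives the same result for the end $x=-1$.

The proof never differentiates the damping coefficient, and outside $J$ it uses only \eqref{H1}. The condition $\alpha<1$ in \eqref{weak} can therefore be dropped. In particular, the system with one damping is polynomially stable of order $\frac12$ for $\alpha\ge1$ as well, a case left open in \cite{LZ}.

The position of $J$ enters only through $\psi(1)=0$ in Lemma \ref{le-bend}. Because of this step, our theorem does not include the purely interior bending damping treated in \cite{Wehbe}. We have not addressed whether the rate $t^{-1/2}$ is optimal.

\end{document}
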